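# Super-replication of volatility swaps via square-root contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a closed-form portfolio that super-replicates a volatility swap on log-returns along every positive price path, for any number $m$ of monitoring dates. It combines a fund kept half in the stock and half in cash with a strip of options whose weights are approximately proportional to $K^{-3/2}$, rather than the usual $K^{-2}$. Let $v$ be the total volatility implied by the square-root contract. If the implied density of the log-price is log-concave and $v\le 1/2$, both the cost of the portfolio and the highest arbitrage-free price of the swap equal $v(1+O(v^2+m^{-1}\ln m))$. For a flat smile with total volatility $s$, the highest price as $m\to\infty$ lies between $s(1+s^2/8)$ and $s(1+7s^2/48)$, up to $o(s^3)$. For this smile, jump risk is therefore of second order for the seller of a volatility swap, although it is of first order for the seller of a variance swap. A refined bound is exactly optimal, as $m\to\infty$, for a class of smiles with a heavy right tail. We also treat finite sets of strikes.

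Keywords: Model risk, robust hedging, volatility swap, jumps, Hellinger affinity.

## 1 Introduction

A volatility swap pays the square root of the sum of squared log-returns of a stock. Vanilla option prices do not determine its value. A seller would thus like to know the highest value compatible with those prices, and the hedge that enforces it.

When paths and monitoring are continuous, a variance swap is replicated with a log contract, that is, a strip of options with weights proportional to $K^{-2}$ (Dupire 1993, Neuberger 1994). Jensen's inequality then bounds the volatility swap. Optimal bounds on options on variance follow from the Root and Rost embeddings (Cox and Wang 2013a, 2013b). These results exclude jumps. Volatility derivatives can also be replicated under independence assumptions (Carr and Lee 2009, Carr, Lee and Lorig 2021). Approximations based on the smile, and their limits, are discussed by Bourgey and Gatheral (2026).

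When jumps are unrestricted, explicit bounds are known for variance swaps, and are optimal in the limit of continuous monitoring (Hobson and Klimmek 2012, Kahalé 2016). They rely on the additivity of the payoff. For volatility swaps, Kahalé (2017) computes optimal bounds numerically by convex programming. We know of no earlier explicit hedge that is close to optimal, beyond applying Jensen's inequality to a variance swap bound. That procedure makes a first-order error (Proposition 5.1).

Our starting point is Table 11 of Kahalé (2017). At interior strikes, the call positions in the computed super-hedge decay like $K^{-3/2}$. This paper derives a formula with that behavior and proves that it is nearly optimal.

- For every smile, Theorem 3.1 gives an explicit super-replicating portfolio and its cost $\Phi$.
- For every log-concave smile with $v\le1/2$, Theorem 4.1 constructs a calibrated $m$-period model whose price is within $O(v^3+vm^{-1}\ln m)$ of $\Phi$.
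- For a flat smile, Theorem 5.1 determines the order of the premium due to jumps, and its leading coefficient within a factor $7/6$.
- For a class of smiles that includes all log-convex log-price densities on a right half-line, Theorem 3.2 gives the exact optimal price as $m\to\infty$.

Several tools come from earlier work. The link between rebalancing gains and variance is classical (Fernholz and Shay 1982), and DeMarzo, Kremer and Mansour (2006) use related portfolios to bound option prices under a variance constraint. Exponential martingales in price and variance underlie Carr and Lee (2009). The $K^{-3/2}$ strip appears in the Hellinger swaps of Schneider and Trojani (2019). Our models split intervals as in Dubins (1968), with a different choice of thresholds. Extremal martingales with bounded square function are studied by Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021).

Section 2 contains definitions, Section 3 the hedges and Section 4 the nearly extremal models. Sections 5 and 6 give examples and extensions, and Section 7 concludes. The longer calculations are in the appendix.

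## 2 Preliminaries

### 2.1 The modelling framework

Interest rates and dividends are zero until Section 6. The stock prices $S_0=1,S_1,\dots,S_m$ are positive. The swap pays the non-annualized realized volatility

$$\psi=\Big(\sum_{i=1}^m\Delta_i^2\Big)^{1/2},\qquad \Delta_i=\ln(S_i/S_{i-1}).$$

Our upper bounds also apply to capped swaps, which pay less.

A *smile* is a non-degenerate probability $\mu$ on $(0,\infty)$ with mean 1. It is the law of $S_m$ implied by call prices, and $Z$ denotes a random variable with this law. We call $\mu$ *log-concave* if $\ln Z$ has a log-concave density. Examples are normal, logistic and hyperbolic log-prices, and variance gamma log-prices with shape parameter at least 1.

A *model* is a positive martingale started at 1. Let $\pi_m(\mu)$ be the supremum of $E\psi$ over models in which $S_m$ has law $\mu$. Since the price may stay constant, $\pi_m$ is non-decreasing in $m$. Let $\pi_\infty$ be its limit. By weak duality, the best super-replicating price lies between $\pi_m$ and the cost of any given super-hedge, so our two-sided estimates apply to it as well.

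### 2.2 The Hellinger volatility

Let $L(d)=\ln\cosh(d/2)$. Define $h\in(0,1)$, $v>0$ and $\rho>0$ by

$$h=E\sqrt Z,\qquad -\ln h=v^2/8=L(\rho).$$

The number $h$ is the Hellinger affinity between $\mu(dz)$ and $z\mu(dz)$, and we call $v$ the *Hellinger volatility*. It is the total Black–Scholes volatility implied by the contract paying $\sqrt{S_m}$.

The function $u\mapsto L(\sqrt u)$ vanishes at 0, and its derivative $\tanh(\sqrt u/2)/(4\sqrt u)$ decreases from $1/8$. Hence

$$L(\psi)\le\sum_i L(\Delta_i)\le\psi^2/8,\qquad L(\theta d)\ge\theta^2L(d)\quad(0\le\theta\le1).\tag{2.1}$$

Moreover, $L(d)+L(d')\le L(d+d')$ for $d,d'\ge0$.

### 2.3 The half-and-half fund

A fund that starts with one unit and always keeps half of its wealth in the stock is worth

$$W_i=\prod_{k\le i}\frac{1+S_k/S_{k-1}}2.$$

In any model, $W$ is a martingale.

**Lemma 2.1.** *On every path, $W_i\ge\sqrt{S_i}$ for all $i$, and*

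$$\sqrt{S_m}\,\cosh(\psi/2)\le W_m\le\sqrt{S_m}\,e^{\psi^2/8}.\tag{2.2}$$

*Proof.* Since $(1+e^\Delta)/2=e^{\Delta/2}\cosh(\Delta/2)$, we have $W_i=\sqrt{S_i}\exp\sum_{k\le i}L(\Delta_k)$. Apply (2.1). □

The function $L$ is even. The cubic term through which jumps disturb the log-contract hedge is therefore absent.

## 3 Explicit super-replication

### 3.1 The square-root hedge

For $c>0$, let

$$g_c(z)=2\operatorname{arsinh}\frac c{\sqrt z}-\frac2c\sqrt{z+c^2}.$$

**Theorem 3.1.** *For every $m$, every $c>0$ and every path,*

$$\psi\le g_c(S_m)+\frac2c+\sum_{i=1}^m\frac{W_{i-1}}{cS_{i-1}}(S_i-S_{i-1}).\tag{3.1}$$

*Given a smile $\mu$, let $c_*$ be the unique positive solution of $E\sqrt{Z+c_*^2}=1$. The portfolio with $c=c_*$ costs*

$$\Phi(\mu)=2E\operatorname{arsinh}\frac{c_*}{\sqrt Z},$$

*which is finite if and only if $\pi_m(\mu)$ is finite. Furthermore,*

$$\pi_m(\mu)\le\Phi(\mu)\le v\,\big(EZ^{-1/2}\big)^{1/2}.\tag{3.2}$$

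*Proof.* The concave function $y\mapsto y-(2/c)\sqrt z\cosh(y/2)$ attains its maximum $g_c(z)$ at $y_c(z)=2\operatorname{arsinh}(c/\sqrt z)$. By (2.2), $\psi\le g_c(S_m)+2W_m/c$, which is (3.1).

The map $c\mapsto E\sqrt{Z+c^2}$ increases continuously from $h<1$ to infinity, so $c_*$ exists and is unique. The cost $Eg_{c_*}(Z)+2/c_*$ equals $\Phi$, and taking expectations gives $\pi_m\le\Phi$. The cost is finite when $E|\ln Z|<\infty$, and $\pi_m\ge\pi_1=E|\ln Z|$.

Finally, $y=y_{c_*}(Z)$ satisfies $E[\sqrt Z\cosh(y/2)]=1$. Thus $E[\sqrt Z\,y^2]\le8(1-h)\le v^2$, and the Cauchy–Schwarz inequality bounds $\Phi=Ey$ as claimed. □

The density of options held at strike $K$ is

$$g_c''(K)=\frac{K+2c^2}{2cK^2\sqrt{K+c^2}}=\frac{1+O(c^2/K)}{2cK^{3/2}}.\tag{3.3}$$

In particular, $g_c$ is convex.

### 3.2 A refinement for heavy tails

The bound can be improved by ceasing to rebalance at a suitable time. For $b>0$, let

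$$T_b(z)=\frac{b+z}{2\sqrt b}=\sqrt z\,\cosh\Big(\frac12\ln\frac zb\Big),$$

and set $T_0=T_\infty=\infty$. Given $0\le b_1\le1\le b_2\le\infty$ and $c>0$, let $T=\min(T_{b_1},T_{b_2})$ and

$$G_{c,b_1,b_2}(z)=\begin{cases}\big(\sqrt{z+c^2}-T(z)\big)^+&\text{if }b_1<z<b_2,\\ \sqrt{z+c^2}-T(z)&\text{otherwise.}\end{cases}$$

Define

$$B(c)=1+\inf_{b_1,b_2}EG_{c,b_1,b_2}(Z),\qquad \Phi^*(\mu)=\int_0^\infty\frac2{c^2}\,(B(c)-h)\,dc.$$

**Theorem 3.2.** *For every smile, $\pi_\infty\le\Phi^*\le\Phi$. Suppose that $\mu$ has a density that is positive on a half-line $(\alpha,\infty)$ and zero elsewhere, and let $x(z)=E[Z\mid Z>z]$. If $(x(z)-z)/\sqrt{x(z)}$ is non-decreasing on $(\alpha,\infty)$, then*

$$\pi_\infty(\mu)=\Phi^*(\mu)=E\ln\frac{x(Z)}Z.$$

*This condition holds if $\alpha>0$ and $\ln Z$ has a log-convex density on $(\ln\alpha,\infty)$.*

The proof is in Appendix A. It adapts the stopping idea behind Burkholder's (1979) weak-type inequality and the integration method described by Osękowski (2012). The extremal model is the barycentre martingale of Dubins and Gilat (1978).

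## 4 Near-optimality for log-concave smiles

**Theorem 4.1.** *Let $\mu$ be log-concave, $m\ge2$, and $\delta_m=20e^\rho\ln m/(m-1)$. There is an $m$-period model with terminal law $\mu$ in which*

$$E(v-\psi)^+\le v\delta_m.\tag{4.1}$$

*If in addition $v<2/3$, then*

$$v(1-\delta_m)\le\pi_m(\mu)\le\Phi(\mu)\le v\exp\frac{3v^2}{4(2-3v)^2}.\tag{4.2}$$

The model reveals $Z$ through a sequence of questions of the form "is $Z$ below $t$?". The thresholds are chosen so that, whatever the answer, the variance realized nearly matches the fall in the remaining squared Hellinger volatility.

A *cell* is a non-empty open interval $I=(\alpha,\beta)$ contained in the support of $\mu$. Set

$$x_I=E[Z\mid I],\qquad h_I=E\big[\sqrt{Z/x_I}\mid I\big],\qquad a_I=-\ln h_I=L(\rho_I),$$

where $\rho_I>0$. Let

$$q_I(z)=\sqrt{z/x_I}-h_I\,\frac{1+z/x_I}2.$$

Then $E[q_I(Z)\mid I]=0$, and $q_I(z)\le0$ if and only if $|\ln(z/x_I)|\ge\rho_I$.

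The first lemma is a multiplicative analogue of known facts on truncated variances (Burdett 1996).

**Lemma 4.1.** *If $\mu$ is log-concave, every cell satisfies $\rho_I\le\ln(x_I/\alpha)$ and $\rho_I\le\ln(\beta/x_I)$. Moreover, $a_J\le a_I$ for cells $J\subseteq I$.*

*Proof.* The first inequality is trivial if $\alpha=0$. Otherwise, let $\xi$ be a standard exponential variable and set $Z'=\alpha e^{\xi/k}$, with $k=x_I/(x_I-\alpha)$. Then $EZ'=x_I$ and

$$E\sqrt{Z'/x_I}=\frac{2\sqrt{\alpha x_I}}{\alpha+x_I}=e^{-L(\ln(x_I/\alpha))}.$$

Let $f$ be the conditional density of $Z$ on $I$, and $\tilde f$ the density of $Z'$. The difference $f-\tilde f$ integrates affine functions to zero. By log-concavity, $\{f>\tilde f\}$ is an interval. If it has zero length, the two laws agree.

Otherwise let $z_1<z_2$ be its endpoints. We have $z_2<\infty$, as otherwise $\int(z-z_1)(f-\tilde f)>0$. Let $\ell$ be the affine function that agrees with $\sqrt z$ at $z_1$ and $z_2$. Then $(\sqrt z-\ell)(f-\tilde f)\ge0$, and so $E[\sqrt Z\mid I]\ge E\sqrt{Z'}$. This is the first inequality.

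If $\beta<\infty$, the second follows in the same way from $Z'=\beta e^{-\xi/k}$ with $k=x_I/(\beta-x_I)$. For this variable, $E\sqrt{Z'/x_I}=2\sqrt{\beta x_I}/(\beta+x_I)$.

Finally, write

$$a_I=\tfrac12\ln\mu(I)+\tfrac12\ln E[Z;I]-\ln E[\sqrt Z;I].$$

When an endpoint $t$ interior to the support moves inwards, $a_I$ changes at rate $f(t)q_I(t)/h_I$. This is non-positive by the two inequalities. Endpoints on the boundary of the support follow by continuity. □

A threshold $t\in I$ divides $I$ into the *children* $I_-=(\alpha,t)$ and $I_+=(t,\beta)$. We abbreviate $x_{I_\pm}$, $a_{I_\pm}$, and so on, to $x_\pm$, $a_\pm$. Let $d_\pm=|\ln(x_\pm/x_I)|$.

**Lemma 4.2.** *Let $\mu$ be log-concave and $0<\epsilon\le1/4$. Every cell $I$ has a threshold such that:*

1. *$L(d_\pm)\ge(1-2\epsilon)^2(a_I-a_\pm)$ for both children;*
2. *$\min(a_-,a_+)\le3a_I/4$;*
3. *each child has conditional probability at least $\frac45\epsilon e^{-\rho_I}$.*

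*Proof.* Let $e_\pm(t)=a_I-a_\pm-L(d_\pm)$. We have

$$E[q_I(Z)\mid I_\pm]=\sqrt{x_\pm/x_I}\,\big(h_\pm-h_I\cosh(d_\pm/2)\big),$$

which has the sign of $e_\pm$. Since $q_I$ has mean zero on $I$, the numbers $e_-$ and $e_+$ have opposite signs or both vanish.

If $e_\pm\ge0$, then $d_\pm\le\rho_I$. If $e_\pm\le0$, then $L(\rho_I)\le L(\rho_\pm+d_\pm)$, and Lemma 4.1 applied to the child gives

$$\rho_I\le|\ln(x_\pm/t)|+d_\pm.\tag{4.3}$$

Note also that

$$|\ln(x_-/t)|+|\ln(x_+/t)|=d_-+d_+.\tag{4.4}$$

It follows that $\max(d_-,d_+)\ge\rho_I/3$ at every threshold.

As $t$ crosses $I$, $d_+$ increases continuously from 0 to $\ln(\beta/x_I)\ge\rho_I$, and $d_-$ decreases from $\ln(x_I/\alpha)\ge\rho_I$ to 0. Define $t_1$ and $t_2$ by $d_+(t_1)=d_-(t_2)=\epsilon\rho_I$. Since $\epsilon<1/3$, we have $t_1<t_2$.

If $e_-(t_1)\ge0$, take $t=t_1$. Then $e_+\le0$, which gives claim 1 for $I_+$. By (4.3) and (4.4), $(1-2\epsilon)\rho_I\le d_-\le\rho_I$. Hence, by (2.1),

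$$a_I-a_-\ge L(d_-)\ge(1-2\epsilon)^2a_I\ge a_I/4.$$

This gives claim 1 for $I_-$, and claim 2. The case $e_+(t_2)\ge0$ is symmetric.

In the remaining case $e_-(t_1)<0<e_-(t_2)$, and we take $t\in(t_1,t_2)$ with $e_-=e_+=0$. Claim 1 is immediate. Adding the two inequalities (4.3) gives $d_-+d_+\ge\rho_I$. One child thus has $a_I-a_\pm=L(d_\pm)\ge L(\rho_I/2)\ge a_I/4$, which is claim 2.

In all cases $\epsilon\rho_I\le d_\pm\le\rho_I$. The conditional probabilities $p_\pm$ of the children satisfy $p_-(1-e^{-d_-})=p_+(e^{d_+}-1)$. Therefore

$$\frac{p_-}{p_+}\ge\frac{d_+}{d_-}\ge\epsilon,\qquad \frac{p_+}{p_-}\ge\frac{1-e^{-\epsilon\rho_I}}{e^{\rho_I}-1}\ge\epsilon e^{-\rho_I}.$$

Claim 3 follows. □

*Proof of Theorem 4.1.* Set $\epsilon=\delta_m/4$. If $\epsilon>1/4$, any model with terminal law $\mu$ satisfies (4.1). Otherwise, start from the interior of the support and split every cell according to Lemma 4.2, for $m-1$ rounds. Let $I_i$ be the cell containing $Z$ after $i$ rounds. Setting $S_i=x_{I_i}$ for $i<m$ and $S_m=Z$ defines a model.

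Let $R=a_{I_{m-1}}/a_{I_0}\in[0,1]$, and recall that $a_{I_0}=v^2/8$. By (2.1) and claim 1,

$$\psi^2\ge(1-2\epsilon)^2v^2(1-R),$$

and so $(v-\psi)^+\le v(2\epsilon+R)$. Lemma 4.1 shows that $a_{I_i}$ never increases and that $\rho_{I_i}\le\rho$. Claims 2 and 3 then give

$$ER\le(1-\epsilon e^{-\rho}/5)^{m-1}\le1/m\le2\epsilon.$$

This proves (4.1) and the first inequality in (4.2). The second is part of (3.2), and the third is proved in Appendix B. □

## 5 Examples

### 5.1 The flat smile

Let $\mu_s$ be the law of $\exp(sY-s^2/2)$, where $Y$ is standard normal. Here $v=s$. With continuous paths and monitoring, the highest price of the swap is $s$. The next theorem measures what jumps add.

**Theorem 5.1.** *As $s\to0$,*

$$s\Big(1+\frac{s^2}8+o(s^2)\Big)\le\pi_\infty(\mu_s)\le\Phi(\mu_s)=s\Big(1+\frac{7s^2}{48}+O(s^4)\Big).$$

For a one-year swap and a flat 20% smile, the two expansions give 20.10% and 20.12%. Neither another power strip nor a variance swap bound achieves second-order accuracy.

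**Proposition 5.1.** *The following hold as $s\to0$.*

1. *Fix $p\in\mathbb R$ and let $f_p''(z)=z^{-p}$. The supremum of $E\psi$, over all $m$ and all models in which $f_p(S_m)$ has the same price as under $\mu_s$, is at least $s\,(1+|p-3/2|\,s/3+O(s^2))$.*
2. *There is a two-period model with terminal law $\mu_s$ and $E\psi^2\ge s^2(1+s/10)$.*

The proofs are in Appendices C and D.

### 5.2 Finitely many strikes

Suppose that $S_m\in[K_0,K_{l+1}]$, with $K_0>0$, and that calls trade only at interior strikes $K_1<\dots<K_l$, at the prices given by a smile $\mu$ on that interval. Let $\hat Z$ be obtained by moving $Z$ to one of the two adjacent points $K_j$, with $E[\hat Z\mid Z]=Z$. Its law $\hat\mu$ depends only on the quoted prices. Let $\hat\pi_m$ be the supremum of $E\psi$ over models matching these prices, and let $\eta=\max_j\ln(K_{j+1}/K_j)$.

**Theorem 5.2.** *The swap can be super-replicated with the quoted calls at cost $\Phi(\hat\mu)$. If $\mu$ is log-concave, $\eta\le v\le1/2$ and $m\ge3$, then, for an absolute constant $C$,*

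$$0\le\Phi(\hat\mu)-\hat\pi_m\le Cv\Big(v^2+\frac{\eta^4}{v^4}+\frac{\ln m}m\Big).$$

The proof is in Appendix E.

### 5.3 Comparison with computed optima

Table 1 uses the setting of Table 10 in Kahalé (2017). The maturity is one month, $m=20$, the spot is 100, the strikes are $70,75,\dots,130$, and prices lie in $[50,200]$. The swap there is capped, while our bound ignores the cap. We approximate $\Phi(\hat\mu)$ by $\hat v(1+7\hat v^2/48)$, where $\hat v$ is the Hellinger volatility of $\hat\mu$. The comparison is only illustrative and is not used in any proof.

Table 1: Annualized super-replicating prices, in percent.

| Implied volatility | 10 | 15 | 20 | 25 | 30 | 35 | 40 |
|---|---|---|---|---|---|---|---|
| Convex program | 12.24 | 16.59 | 21.23 | 26.01 | 30.88 | 35.82 | 40.85 |
| Square-root hedge | 12.25 | 16.59 | 21.23 | 26.01 | 30.89 | 35.87 | 40.97 |

At 20% volatility, (3.3) prescribes about $0.0283\,(K/100)^{-3/2}$ calls at strike $K$. At each strike from 75 to 125, this is within 0.0013 of the position reported in Table 11 of that paper.

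## 6 Extensions

### 6.1 Continuous monitoring and interest rates

If $S$ is a positive càdlàg martingale, the sums of squared log-returns along refining partitions converge in probability to $[\ln S]$. By Fatou's lemma, $\Phi^*$ and $\Phi$ also bound the continuously monitored swap.

With deterministic rates and dividend yields, our results apply to the forward price. If $r_i$ is the carry in period $i$, the triangle inequality shows that the realized volatilities of the spot and of the forward differ by at most $(\sum_ir_i^2)^{1/2}$.

### 6.2 Baskets

Consider a volatility swap on a basket with positive weights, given only the smiles of its components. The terminal law of the basket is dominated in convex order by the law $\mu^c$ of the comonotone sum (see Hobson, Laurence and Wang 2005). Since $g_c$ is convex, $\Phi(\mu^c)$ is an upper bound, whatever the number of assets.

If $\mu^c$ is log-concave, Theorem 4.1 applies too. Indeed, one can couple the terminal prices comonotonically and take their conditional expectations in the filtration of Section 4.

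## 7 Conclusion

For log-concave smiles, the highest price of a frequently monitored volatility swap is the volatility implied by the square-root contract, up to a second-order relative error. An explicit hedge enforces this price on every path.

Three questions remain. We have not identified the exact second-order coefficient for the flat smile, which lies between $1/8$ and $7/48$. For smiles with a heavy left tail, our bounds are valid but we have not shown that they are nearly optimal. Finally, we have not treated sub-replication.

## A Proof of Theorem 3.2

**The upper bound.** Let $w=\sqrt{S_m}\cosh(\psi/2)$. Let $\tau$ be the first $i$ with $W_i\ge T(S_i)$, or $\infty$ if there is none.

We claim that $S_i\in(b_1,b_2)$ for $i<\tau$. This holds for $i=0$, since $\tau=0$ if $b_1$ or $b_2$ equals 1. Suppose $S_{i-1}=x\in(b_1,b_2)$ and $S_i=z\notin(b_1,b_2)$. Since $W_{i-1}\ge\sqrt x$, we get $W_i\ge T_x(z)\ge T(z)$, and so $\tau\le i$. This proves the claim.

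If $\tau\le m$, choose $b\in\{b_1,b_2\}$ with $W_\tau\ge T_b(S_\tau)$, and hold $1/(2\sqrt b)$ shares from time $\tau$ on. The final wealth $W'$ has mean 1 in every model. If $\tau\le m$, then $W'\ge T(S_m)$. Otherwise $W'\ge w$ and $S_m\in(b_1,b_2)$. In both cases,

$$\min\big(w,\sqrt{S_m+c^2}\big)\le W'+G_{c,b_1,b_2}(S_m).$$

The left-hand side thus has expectation at most $B(c)$. The function $B$ is measurable, being an infimum of continuous functions.

For $z>0$ and $t\ge0$, Fubini's theorem gives

$$\int_0^\infty\frac2{c^2}\Big(\sqrt{z+\min(c,t)^2}-\sqrt z\Big)dc=\int_0^t\frac{2\,du}{\sqrt{z+u^2}}=2\operatorname{arsinh}\frac t{\sqrt z}.\tag{A.1}$$

Taking $z=S_m$ and $t=\sqrt{S_m}\sinh(\psi/2)$, so that $w=\sqrt{z+t^2}$, yields $E\psi\le\Phi^*$.

The choices $(b_1,b_2)=(1,1)$ and $(0,\infty)$ show that

$$B(c)\le\min\big(E\sqrt{Z+c^2},\,1\big).\tag{A.2}$$

The right-hand side equals $E\sqrt{Z+\min(c,c_*)^2}$, so $\Phi^*\le\Phi$ by (A.1).

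**Equality.** Let $j(z)=(x(z)-z)/(2\sqrt{x(z)})$. Then $\sqrt{z+j(z)^2}=T_{x(z)}(z)$ and $2\operatorname{arsinh}(j(z)/\sqrt z)=\ln(x(z)/z)$. Differentiating $\big(P(Z>k)\,E[Z;Z>k]\big)^{1/2}$ in $k$ shows that

$$E\big[\sqrt{Z+j(Z)^2};Z\le k\big]=1-P(Z>k)\sqrt{x(k)}.\tag{A.3}$$

Letting $k\to\infty$ gives $E\sqrt{Z+j(Z)^2}=1$.

We show that $B(c)\le E\sqrt{Z+\min(c,j(Z))^2}$. If $c\le\inf j$ or $c\ge\sup j$, this follows from (A.2). Otherwise choose $k$ with $j(k)=c$, and take $b_1=0$ and $b_2=x(k)$. Then

$$G_{c,b_1,b_2}(z)=\big(\sqrt{z+c^2}-T_{b_2}(z)\big)1_{z>k},\qquad E[T_{b_2}(Z);Z>k]=P(Z>k)\sqrt{x(k)}.$$

The inequality follows from (A.3) and the monotonicity of $j$. By (A.1), $\Phi^*\le E\ln(x(Z)/Z)$.

Conversely, take a grid $\alpha=z_0<\dots<z_{m-1}$. At step $i<m$, reveal $Z$ if $Z\le z_i$, and reveal it in any case at step $m$. In the resulting model, the price jumps from $x(z_{i-1})$ to $Z$ when $Z\in(z_{i-1},z_i]$. Refining and extending the grid, Fatou's lemma gives $\pi_\infty\ge E\ln(x(Z)/Z)$.

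Finally, if $\ln Z$ has a log-convex density, the conditional law of $\ln(Z/z)$ given $Z>z$ increases with $z$ in likelihood ratio order. Hence $x(z)/z$ is non-decreasing, and so is $j(z)=\sqrt z\sinh\big(\frac12\ln(x(z)/z)\big)$. □

## B Remainder of the proof of Theorem 4.1

Let $\Lambda(p)=\ln EZ^p$. An integrable log-concave function has exponential tails, so $\Lambda$ is finite on an open interval $D\supset[0,1]$.

Bubeck and Eldan (2019) show that a centered log-concave real variable $X$ satisfies $|EX^3|\le2(EX^2)^{3/2}$. Exponential tilts preserve log-concavity, so $|\Lambda'''|\le2(\Lambda'')^{3/2}$. Thus $(\Lambda'')^{-1/2}$ is 1-Lipschitz on $D$.

Since $\Lambda(0)=\Lambda(1)=0$ and $\Lambda(1/2)=-v^2/8$, we have $\Lambda''=v^2$ at some point of $(0,1)$. Therefore

$$\Lambda''\le\frac{4v^2}{(2-3v)^2}\quad\text{on }D\cap[-1/2,1].$$

So $\Lambda$ is bounded on this set. Fatou's lemma and the openness of $D$ then give $-1/2\in D$. By Lagrange interpolation at 0 and 1, $\Lambda(-1/2)=\frac38\Lambda''(p)$ for some $p\in(-1/2,1)$. Substituting in (3.2) completes the proof. □

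## C Proof of Theorem 5.1

We have $EZ^p=e^{p(p-1)s^2/2}$, and $c_*\to0$ as $s\to0$. Taylor's formula turns the equation for $c_*$ into

$$1-e^{-s^2/8}=\tfrac12c_*^2e^{3s^2/8}-\tfrac18c_*^4e^{15s^2/8}+O(c_*^6).$$

Hence $c_*=\frac s2\big(1-\frac3{16}s^2+O(s^4)\big)$. Substituting in $\Phi=2c_*e^{3s^2/8}-c_*^3/3+O(s^5)$ gives the stated expansion.

For the lower bound, we modify the first rounds of splitting so that realized volatility is slightly higher when $Z$ is low. In this appendix, cells are intervals $J$ of values of $Y$, with conditional mean $y_J$ and standard deviation $\sigma_J$.

**Step 1: limiting partitions.** Every cell contains $[y_J-\sigma_J,y_J+\sigma_J]$. To see this, let $\alpha$ be a finite endpoint of $J$. Compare the conditional law with the exponential law that has endpoint $\alpha$ and mean $y_J$. The former density exceeds the latter on a bounded non-degenerate interval with endpoints $y_1,y_2$. Integrating $(y-y_1)(y-y_2)$ against their difference gives $\sigma_J<|y_J-\alpha|$.

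It follows that

$$\Gamma_J(t)=E\big[\sigma_J^2-(Y-y_J)^2;\ Y\in J,\ Y<t\big]$$

increases strictly from a negative to a positive value on $[y_J-\sigma_J,y_J+\sigma_J]$. Let $t(J)$ be its zero there. Starting from $\mathbb R$ and splitting each cell at $t(J)$ produces partitions $\mathcal P_n$.

The cells $J_n$ containing $Y$ shrink to a point almost surely. Otherwise they would decrease to a non-degenerate interval, and $t(J_n)$ would eventually lie in its interior. This is impossible, because $t(J_n)$ is an endpoint of $J_{n+1}$. By martingale convergence,

$$A_n=\sum_{J\in\mathcal P_n}P(J)\,y_J^2\longrightarrow1.$$

**Step 2: perturbed partitions.** Fix $n$. Let $\lambda=(1-h)/EZ^{-1/2}=O(s^2)$ and $u(z)=\sqrt z+\lambda/\sqrt z$, so that $Eu(Z)=1$. With $z=e^{sy-s^2/2}$, define

$$Q_J(y)=\frac{u(z)}{E[u(Z)\mid J]}-\frac{1+z/x_J}2.$$

The following estimates are uniform over cells whose probability is bounded below. Replacing $u(z)$ by $\sqrt z$ changes $Q_J(y)$ by $O(s^3e^{|y|})$. After this replacement, the expression equals $e^{\zeta/2}(h_J^{-1}-\cosh(\zeta/2))$, where

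$$\zeta=\ln(z/x_J)=s(y-y_J)+O(s^2),\qquad h_J^{-1}=1+s^2\sigma_J^2/8+O(s^3).$$

Therefore

$$Q_J(y)=\frac{s^2}8\big(\sigma_J^2-(y-y_J)^2\big)+O(s^3e^{|y|}).$$

If the endpoints of cells $J^s$ tend to those of $J$ as $s\to0$, then $8s^{-2}E[Q_{J^s}(Y);Y\in J^s,Y<t]$ tends to $\Gamma_J(t)$. For small $s$, this function of $t$ thus has a zero that tends to $t(J)$. Splitting at these zeros for $n$ rounds gives partitions $\mathcal P_n^s$ that converge to $\mathcal P_n$.

At each split, $Q_J$ has mean zero on both children. In the associated model, $W_i$ is therefore the conditional expectation of $u(Z)$ for $i\le n$.

**Step 3: the price.** On a cell $J\in\mathcal P_n^s$, Lemma 2.1 shows that the variance realized so far is at least $8\ln(E[u(Z)\mid J]/\sqrt{x_J})$. Continue inside $J$ with the model of Theorem 4.1 for the rescaled conditional law, whose squared Hellinger volatility is $8\ln(\sqrt{x_J}/E[\sqrt Z\mid J])$. Letting the number of periods tend to infinity in (4.1), we obtain

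$$\pi_\infty(\mu_s)\ge\sum_{J\in\mathcal P_n^s}P(J)\sqrt{8\ln(1+\lambda r_J)},\qquad r_J=\frac{E[Z^{-1/2}\mid J]}{E[Z^{1/2}\mid J]}.\tag{C.1}$$

Let $r=EZ^{-1/2}/h$, $\gamma_J=r_J/r-1$ and $P'(J)=E[\sqrt Z;J]/h$. Then

$$\sum_JP'(J)\gamma_J=0,\qquad\gamma_J=-sy_J+O(s^2),\qquad\frac{P(J)}{P'(J)}=1-\frac{sy_J}2+O(s^2).$$

Thus $\sum P(J)\gamma_J=s^2A_n/2+o(s^2)$ and $\sum P(J)\gamma_J^2=s^2A_n+o(s^2)$. Since $1+\lambda r=1/h=e^{s^2/8}$,

$$\sqrt{8\ln(1+\lambda r_J)}=s\big(1+\gamma_J/2-\gamma_J^2/8+O(s^3)\big).$$

The right-hand side of (C.1) is therefore $s(1+s^2A_n/8+o(s^2))$. As $n$ is arbitrary and $A_n\to1$, the lower bound follows. □

## D Proof of Proposition 5.1

Normalize $f_p(1)=f_p'(1)=0$. Let $Z$ have mean 1 and be proportional to $e^{\pm\theta\xi}$, where $\xi$ is standard exponential and $\theta$ is small. These smiles are log-concave, with $v=\theta+O(\theta^2)$ and $E(Z-1)^3=\pm2\theta^3+O(\theta^4)$. By Taylor's formula,

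$$Ef_p(Z)=\tfrac12E(Z-1)^2-\tfrac p6E(Z-1)^3+O(\theta^4).$$

For $p=3/2$, the left-hand side is $4(1-h)=v^2/2+O(v^4)$. Subtracting,

$$Ef_p(Z)=\tfrac12v^2\pm\tfrac13(3/2-p)v^3+O(v^4).$$

Under $\mu_s$, the contract is worth $s^2/2+O(s^4)$. Choose the sign that makes the cubic term non-positive, and choose $\theta$ so that the two prices agree. Then $v=s(1+|p-3/2|s/3+O(s^2))$, and claim 1 follows from (4.1).

For claim 2, reveal at the first step whether $Y<-1$, and reveal $Y$ at the second. Let $D_1,D_2$ be the increments of the conditional mean of $Y$, so that $\Delta_i=sD_i+O(s^2)$. We use

$$\Delta^2=2(e^\Delta-1-\Delta)-\Delta^3/3+O(\Delta^4e^{|\Delta|})$$

and $0=EY^3=ED_1^3+ED_2^3+3E[D_1D_2^2]$. These give

$$E\psi^2=s^2+s^3E[D_1D_2^2]+O(s^4).$$

With $\varphi$ the normal density,

$$E[D_1D_2^2]=\varphi(1)\big(\operatorname{Var}(Y\mid Y>-1)-\operatorname{Var}(Y\mid Y<-1)\big)=0.104\ldots>1/10.\qquad□$$

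## E Proof of Theorem 5.2

Let $c$ be the constant $c_*$ of $\hat\mu$. Since $g_c$ is convex, its piecewise linear interpolant at the points $K_j$ dominates it on $[K_0,K_{l+1}]$. The interpolant is a portfolio of cash, stock and quoted calls, with price $Eg_c(\hat Z)$. Together with (3.1), this proves the first statement.

For the second, use the model of Theorem 4.1 for $m-1$ periods, and move from $Z$ to $\hat Z$ in the last one. This model matches the quotes. The last return $D=\ln(\hat Z/Z)$ satisfies $|D|\le\eta$. By (4.1),

$$\hat\pi_m\ge E\sqrt{v^2+D^2}-v\delta_{m-1}\ge v+\frac{ED^2}{2v}-\frac{\eta^4}{8v^3}-v\delta_{m-1}.\tag{E.1}$$

Let $\hat h=E\sqrt{\hat Z}$. Since $\sqrt{\hat Z}\cosh(D/2)=T_Z(\hat Z)$ has mean $h$,

$$\hat v^2-v^2=8\ln\frac h{\hat h}\le E\Big[\frac{\sqrt{\hat Z}}{\hat h}\,8\big(\cosh(D/2)-1\big)\Big]\le E\Big[\frac{\sqrt{\hat Z}}{\hat h}D^2\Big]+\eta^4.$$

In particular $\hat v=O(v)$, and so $E|\sqrt{\hat Z}/\hat h-1|\le(\hat h^{-2}-1)^{1/2}=O(v)$. Hence $\hat v^2-v^2\le ED^2+O(\eta^2v)$, and

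$$\hat v\le v+\frac{ED^2}{2v}+O(\eta^2).\tag{E.2}$$

By Taylor's formula and Appendix B, $E\hat Z^{-1/2}\le(1+O(\eta^2))EZ^{-1/2}=1+O(v^2)$. Thus (3.2) gives $\Phi(\hat\mu)\le\hat v+O(v^3)$. Combining this with (E.1), (E.2) and $2\eta^2\le v^3+\eta^4/v^3$ completes the proof. □
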